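# Certainty from a step in the prior spectrum: a sharp threshold at $e^{2\pi}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an observer who sees only noisy samples of $\alpha(t)^2$ follow the sign of $\alpha(t)$ indefinitely? Atwal and Bialek argued that a $1/f$ prior makes such an observer certain when the true parameter is constant. We show that certainty is possible, and correct, when the parameter is drawn from the prior and keeps changing sign, and that no $1/f$ spectrum is needed. Our priors are stationary and Gaussian. Their spectrum is that of a smooth finite-duration filter without spectral zeros, multiplied by a factor $R$ below one frequency. If $|\log R|<2\pi$, then at every sampling rate the relative sign at two times becomes unguessable as the times separate. If $|\log R|>2\pi$, the whole data record determines it with probability tending to one as the sampling rate grows, uniformly in the separation. The threshold is a step of about 27.3 dB.

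## 1 Introduction

Some data fit two interpretations equally well. A Necker cube does not reveal the sign of its depth, and an intensity detector does not reveal the sign of a field. An observer can still hope to be consistent: having chosen an interpretation at one time, it may try to carry that choice to all later times.

Bialek and DeWeese [1] found that an observer with a temporally local prior switches between interpretations forever. Atwal and Bialek [2] added a $1/f$ prior and argued, by mapping an averaged posterior to a dissipative quantum particle, that the switching can stop. They proposed this as a model of certainty arising through a phase transition. Their true parameter is constant, however, and a constant path has probability zero under their prior. This leaves open whether an observer can stay certain in the world its prior describes, and whether $1/f$ fluctuations are needed.

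Related results suggest difficulties. A finite-dimensional, suitably ergodic Markov signal with nondegenerate observations has a filter that forgets its initial condition [3]. Rebeschini and van Handel obtain a transition by using infinitely many spatial sites [4]. Garban and Sepúlveda obtain one for a two-dimensional Gaussian field observed modulo one, without locating it [5]. A real band-limited function is determined up to sign by sufficiently dense exact samples of its modulus [6], but phase retrieval in infinite dimensions is never uniformly stable [7].

In this paper we construct a transition for a single stationary Gaussian signal with bounded spectrum, using the exact posterior. The only nonlocal feature of the prior is a step in its spectrum. Our central result is that, within this family, lasting certainty is impossible for a step smaller than $e^{2\pi}$ and is attained at high sampling rates for every larger step. The case of equality is left open. We know of no earlier transition of this kind for a scalar stationary Gaussian signal.

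The analysis rests on predictive information [8]. Suppose adjacent windows of length $L$ share $\kappa\log L$ nats. Then a false sign reversal at a given time goes unnoticed with probability roughly $L^{-\kappa}$, and there are about $L$ times at which to place it. This is the balance that governs inverse-square percolation [9,10].

For $\kappa<1$ we use a truncated second moment, as in the theory of multiplicative chaos [11]. For $\kappa>1$ we adapt the block recursion of [12], with two posterior samples as in [5] and Bhattacharyya parameters as in [13]. Hierarchical alignment of signs also appears in [14]. The new difficulty is that the evidence against a reversal lies in Fourier sums over long windows, and decoding errors of positive density corrupt those sums.

## 2 Formalism

The observer receives
$$x_j=\alpha(j\tau)^2+\nu_j,\qquad j\in\mathbb Z,$$
where the $\nu_j$ are independent centered Gaussians of fixed variance $v\ge0$. For $v>0$ the Kullback–Leibler divergence between parameter values is $(\alpha^2-\bar\alpha^2)^2/2v$, the quartic double well of [2].

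The path $\alpha$ is drawn from the prior. Its global sign cannot be learned, so we measure certainty by
$$\Psi(T)=\mathbb E[m_T^2],\qquad m_T=\mathbb E\big[\operatorname{sgn}(\alpha(0)\alpha(T))\mid (x_j)_{j\in\mathbb Z}\big],\qquad T\in\tau\mathbb N .$$
The best guess of this sign is right with probability between $(1+\Psi)/2$ and $(1+\sqrt\Psi)/2$. A posterior sample disagrees with the truth about it with probability $(1-\Psi)/2$.

### 2.1 Priors

Fix $R,\Omega>0$. Let $\zeta$ be centered stationary Gaussian noise with spectral density $R$ for $|\omega|<\Omega$ and $1$ otherwise. Its covariance is a delta function plus
$$(R-1)\frac{\sin\Omega t}{\pi t}.\tag{1}$$

Let $G$ be a real, compactly supported filter with $G''\in L^2$, whose Fourier transform has no real zeros. An example is the threefold convolution of $e^{-t}1_{[0,1]}(t)$. The prior is the law of $\alpha=G*\zeta$, with spectrum
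$$S(\omega)=|\hat G(\omega)|^2\big(1+(R-1)1_{|\omega|<\Omega}\big).\tag{2}$$
This process is mixing, has $C^1$ paths, and changes sign at a positive rate. Put
$$\kappa=\Big(\frac{\log R}{2\pi}\Big)^2 .$$

Call a positive function $\varphi$ on the circle *regular* if it is bounded away from zero and is $C^2$, up to the endpoints, on each of finitely many arcs covering the circle. Its Fourier coefficients are then $O(1/|k|)$. Let $D_n(\varphi)$ be its $n\times n$ Toeplitz determinant, with $D_0=1$. We use the theorem of Basor and Widom [15] that, for regular $\varphi$,
$$\log D_n(\varphi)=c_\varphi n+2\kappa(\varphi)\log(1+n)+O(1),\qquad 
\kappa(\varphi)=\frac1{8\pi^2}\sum_{\text{jumps }\theta}\log^2\frac{\varphi(\theta+)}{\varphi(\theta-)} .\tag{3}$$
For a real Gaussian sequence with spectral density $\varphi$, adjacent windows of length $n$ therefore share $\kappa(\varphi)\log n+O(1)$ nats.

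The samples $\alpha(j\tau)$ have spectral density
$$\varphi_\tau(\theta)=\tau^{-1}\sum_jS\big((\theta+2\pi j)/\tau\big).$$
By Poisson summation, the same sum with $|\hat G|^2$ in place of $S$ is a positive trigonometric polynomial. The two sums differ in finitely many terms, so $\varphi_\tau$ is regular.

Jumps occur only at $\pm\Omega\tau$, where one term changes by the factor $R$. If these two points coincide on the circle, the changes cancel. As $\tau\to\infty$, the share of any one term in the sum tends to zero. Hence
$$\kappa(\varphi_\tau)\le\kappa,\qquad \kappa(\varphi_\tau)\to0\quad\text{as }\tau\to\infty .\tag{4}$$

### 2.2 $\kappa<1$: The interpretation is lost

**Theorem 1.** *Let $(Y_j)_{j\in\mathbb Z}$ be a real centered stationary Gaussian sequence with regular spectral density $\varphi$. If $\kappa(\varphi)<1$, then*
$$\mathbb E\big[\operatorname{sgn}(Y_0Y_T)\,\big|\,(|Y_j|)_{j\in\mathbb Z}\big]\longrightarrow0\quad\text{in }L^2\text{ as }T\to\infty.$$
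*In particular, for the prior (2) and any $v\geq 0$, we have $\Psi(T)\to0$ for every $\tau$ if $|\log R|<2\pi$. The same holds for any $R$ if $\tau$ is large enough.*

The last two assertions follow from the first by (4) and Jensen's inequality. To prove the first, we hide reversible cuts in a typical path.

For families of probability measures, write $\mu\lhd\mu'$ if for each $\epsilon>0$ there is a $C$, uniform over the family, such that $\mu(E)\le\epsilon+C\mu'(E)$ for all events $E$. This relation is transitive. It is preserved by mixtures, by products with a common measure, and by common maps.

Put $f=1/\varphi$. For a finite interval $I$ of integers, let $P_I$ be the centered Gaussian law with precision matrix $(\hat f(s-t))_{s,t\in I}$. *Cutting* $I$ into two intervals means replacing $P_I$ by the product of their two laws.

**Lemma 1.** *Suppose $\kappa(\varphi)<1$ and $|I|\le7L$. Cut $I$ at a point chosen uniformly from $L$ consecutive positions. The resulting mixture is $\lhd P_I$, uniformly in $L$, $I$ and the positions.*

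*Proof.* Take $I=\{1,\dots,n\}$. Let $p$ be the density of $P_I$, let $p_x$ be the density after a cut following site $x$, and let $p_{xy}$ be the density after cuts following $x\le y$. Comparing quadratic forms and normalizations gives the identity
$$\frac{p_xp_y}{p}=\Big(\frac{D_{n-x}D_y}{D_nD_{y-x}}\Big)^{1/2}e^{U_{xy}}\,p_{xy},\qquad U_{xy}=\sum_{s\le x,\ t>y}\hat f(t-s)Y_sY_t,\tag{5}$$
where $D_m=D_m(f)$. Since $\kappa(f)=\kappa(\varphi)$, (3) bounds the determinant factor by $C(L/(1+y-x))^{\kappa(\varphi)}$.

Choose $\delta>0$ with $\kappa(\varphi)+\delta<1$. Let $\mathcal G_x$ be the event that
$$U_{xy}\le u+\delta\log\frac{L}{1+y-x}\quad\text{for every allowed }y\ge x .$$

Under $p_x$ the two sides of the cut are independent, and their covariance operators are bounded by $\sup\varphi$. Using $\hat f(k)=O(1/|k|)$, we obtain
$$\operatorname{Var}U_{xy}\le C\Big(1+\log\frac L{1+y-x}\Big),\qquad 
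\operatorname{Var}(U_{xy}-U_{xy'})\le C\frac{|y-y'|}{r},$$
the second when $1+y-x$ and $1+y'-x$ both lie in $[r,2r)$.

A bilinear form in two independent centered Gaussian vectors has fourth moment at most nine times its squared variance. Dyadic chaining in $L^4$ therefore gives
$$\mathbb E\max_{r\le1+y-x<2r}U_{xy}^4\le C\big(1+\log(L/r)\big)^2 .$$
Apply Markov's inequality and sum over dyadic $r\le L$. For large $u$, the probability of $\mathcal G_x^c$ under $p_x$ is at most $C/u$.

Let $F=L^{-1}\sum_x1_{\mathcal G_x}p_x/p$. In each term of $F^2$, keep only the indicator of the earlier cut. By (5),
$$\int F^2\,dP_I\le\frac{Ce^u}{L}\sum_{r=1}^{L}(L/r)^{\kappa(\varphi)+\delta}\le C'e^u .$$
The mixture thus gives any event $E$ probability at most $C/u+(C'e^uP_I(E))^{1/2}$. ∎

*Proof of Theorem 1.* Let $P$ be the law of $Y$. Put $I=[-3L,3L]$ and $I_0=[-2L,2L]$. Write $Y=Y^0+\Theta$, where $\Theta=\mathbb E[Y\mid Y_{I^c}]$. Then $Y^0$ is independent of $\Theta$, vanishes outside $I$, and has law $P_I$. Moreover
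$$\mathbb E\sum_{t\in I_0}\Theta_t^2\le\frac1{\inf\varphi}\sum_{t\in I_0,\ s\notin I}\hat\varphi(t-s)^2\le C .$$

Let $\Theta'$ be $\Theta$ with its entries in $I_0$ set to zero. Given $\Theta$, the likelihood ratio of $Y^0+\Theta'$ to $Y^0+\Theta$ has second moment at most $\exp(C\sum_{I_0}\Theta_t^2)$. Thus the law of $Y^0+\Theta'$ is $\lhd P$.

Now cut $Y^0$ after a uniform site of $[-2L,-L-1]$, and again after an independent uniform site of $[L,2L-1]$. Add $\Theta'$ and call the resulting law $\mu_L$. Two applications of Lemma 1 give $\mu_L\lhd P$, so the densities $d\mu_L/dP$ are uniformly integrable.

The covariance of the middle piece converges entrywise to that of $Y$. Hence $\mu_L\to P$ on events involving finitely many coordinates. Together with uniform integrability, this shows that the densities converge weakly to $1$ in $L^1(P)$. By Mazur's lemma, for each $\epsilon>0$ some finite convex combination $F$ of them has $\|F-1\|_1<\epsilon$.

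Let $m$ be the conditional expectation in the theorem, and put $\Phi=m\operatorname{sgn}(Y_0Y_T)$. Reversing the sign of the middle piece preserves $\mu_L$ and every $|Y_j|$. If $T>2L$, it reverses $\Phi$, so $\int\Phi\,d\mu_L=0$. For all large $T$, therefore,
$$\mathbb E m^2=\int\Phi\,(1-F)\,dP<\epsilon .\qquad∎$$

### 2.3 $\kappa>1$: The interpretation is kept

**Theorem 2.** *For the prior (2) with $|\log R|>2\pi$, and any fixed $v\ge0$,*
$$\lim_{\tau\to0}\ \inf_T\Psi(T)=1 .$$

Rescale time so that $\Omega=2\pi$, and put $R_*=\max(R,1/R)$. Fix $0<\delta<1/20$ with
$$(1-3\delta)\kappa>1+7\delta .$$
We will choose, in this order, a small $\epsilon\le 1$, a large odd integer $M_0$, and a small $\tau$. Constants $C$ depend only on $R,G,\delta$. Set
$$M_n=3^nM_0,\qquad K_0=M_0^3,\qquad K_{n+1}=M_nK_n,\qquad A_n=\lceil M_n^\delta\rceil .$$
Then $K_n\ge M_n^3$. We take $M_0$ large enough that $G$ is supported in $[-K_0,K_0]$.

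**Cells.** A level-$n$ *cell* is an interval $[iK_n,(i+1)K_n)$ with $i\in\mathbb Z$. A *link* is the union of two adjacent cells of the same level. Give the observer an independent standard Gaussian $\xi_Q$ for each cell $Q$, and count these variables as data. The *data near* a level-$n$ cell or link are the samples, and the $\xi_q$ of level at most $n$, located within distance $2K_n$ of it.

The amplitude at the step frequency on an interval $J$ is
$$Z_J=\frac{1}{|\hat G(\Omega)|\sqrt{|J|}}\int_Je^{-i\Omega t}\alpha(t)\,dt .$$

For each cell $Q$ we define an estimate $\hat Z_Q$ from the data near it. We also define an orientation $\varepsilon_Q(\alpha)=\pm1$, which may use those data and is odd in the path. Put $\tilde Z_Q=\varepsilon_Q\hat Z_Q$.

At level zero, let
$$\varepsilon_Q=\operatorname{sgn}\operatorname{Re}Z_Q,\qquad \hat Z_Q=\mathbb E[\varepsilon_QZ_Q\mid\text{data near }Q],\qquad \Delta_Q=\tilde Z_Q-Z_Q .$$
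At level $n+1$, use $\xi_Q$ to draw a path $\alpha^Q$ from the posterior given the other data near $Q$. With $q$ running over the $M_n$ level-$n$ cells in $Q$, put $s_q=\varepsilon_q(\alpha^Q)$ and
$$\varepsilon_Q=\operatorname{sgn}\sum_qs_q\varepsilon_q,\qquad 
\hat Z_Q=M_n^{-1/2}\sum_qs_q\hat Z_q,\qquad 
\Delta_Q=\tilde Z_Q-M_n^{-1/2}\sum_q\tilde Z_q .$$
Every $\Delta_Q$ is odd in $\alpha$ and so has mean zero. Define $e_n\ge0$ by
$$e_n^2=\sup_{Q\text{ of level }n}\mathbb E\big[|\Delta_Q|^2e^{R_*|\Delta_Q|}\big].$$

**Replicas.** Two paths $\alpha,\alpha'$ are *replicas* if each has the true joint law with the data under consideration. Put $\sigma_Q=\varepsilon_Q(\alpha)\varepsilon_Q(\alpha')$. By construction,
$$\tilde Z_Q(\alpha')=\sigma_Q\tilde Z_Q(\alpha).\tag{6}$$
A link is *broken* if $\sigma$ differs on its two cells.

For a link $b$, let $\chi_b$ be the product of its two orientations. Let $\pi_\pm$ be the posterior probabilities of $\chi_b=\pm1$ given the data near $b$. Define
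$$w_b=\sqrt{\pi_{-\chi_b}/\pi_{\chi_b}},\qquad z_n=\sup_{b\text{ of level }n}\mathbb Ew_b .$$
Thus $\mathbb Ew_b=2\mathbb E\sqrt{\pi_+\pi_-}\le1$. For a level-$n$ link we need three facts.

**(a)** If $b$ is broken, then $w_b(\alpha)w_b(\alpha')=1$. By Cauchy–Schwarz, $b$ is broken with probability at most $z_n$.

**(b)** We have $\|w_b\|_{1+\delta}\le2z_n^{1-2\delta}$. Indeed, for $1\le p\le2$, Jensen's inequality gives $\mathbb Ew_b^p\le2\mathbb E(\pi_+\pi_-)^{1-p/2}\le2z_n^{2-p}$.

**(c)** Let $W\ge0$ be a function of the path and the data near $b$. If $W(\alpha)W(\alpha')\ge1$ whenever $b$ is broken, then $\mathbb Ew_b\le\mathbb EW$. To see this, take replicas that are independent given those data. The conditional means $W_\pm$ of $W$ given $\chi_b=\pm1$ satisfy $W_+W_-\ge1$, so $\pi_+W_++\pi_-W_-\ge2\sqrt{\pi_+\pi_-}$.

**Dependence.** A random variable is *local* to a set if it depends only on $\zeta$ there and on the $\nu_j,\xi_q$ located there. Everything attached above to a level-$n$ cell or link is local to its $3K_n$-neighborhood.

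We use the following inequality of Chen, Dafnis and Paouris [16]. Suppose centered jointly Gaussian vectors $X_i$ have a joint covariance at most $p$ times its block-diagonal part. Then, for $F_i\ge0$,
$$\mathbb E\prod_iF_i(X_i)\le\prod_i\|F_i(X_i)\|_p.\tag{7}$$
The inequality extends to infinitely many coordinates by martingale approximation.

The covariance operator of $\zeta$ lies between $\min(1,R)$ and $\max(1,R)$. So (7) holds with $p=R_*$ for variables local to disjoint sets.

Next consider an interval of length at most $8K_n$ and a set at distance at least $A_nK_n/2$ from it. Between them, the kernel (1) has Hilbert–Schmidt norm at most $CA_n^{-1/2}$. For large $M_0$, (7) therefore holds with $p=1+\delta$ for two variables local to such sets.

**Errors.** Although errors have positive density, they largely cancel in the amplitudes.

**Lemma 2.** *Suppose $e_0+\dots+e_n\le\epsilon$. Let $J_i$ be finitely many disjoint intervals, each made of $A$ level-$n$ cells, and put*
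$$\mathcal E_i=A^{-1/2}\sum_{q\subset J_i}\tilde Z_q-Z_{J_i}.$$
*Regard $\mathcal E$ as a real vector. For every real vector $a$ and every $m\ge1$,*
$$\|\langle a,\mathcal E\rangle\|_m\le C|a|\big(\epsilon\sqrt m+m/\sqrt A\big).$$

*Proof.* Put $\beta_j=(K_j/AK_n)^{1/2}$. The definitions telescope to
$$\mathcal E_i=\sum_{j\le n}\beta_j\sum_{q\subset J_i,\ \text{level }j}\Delta_q .$$
The level-$j$ part of $\langle a,\mathcal E\rangle$ is a sum $\sum_q\langle a_q,\Delta_q\rangle$ with $\sum_q|a_q|^2=|a|^2$ and $|a_q|\le\beta_j|a|$.

Split the level-$j$ cells into seven residue classes, so that the terms in each class are local to disjoint sets. If $|\lambda|\beta_j|a|\le1$, the mean-zero property and Taylor's formula give
$$\mathbb Ee^{R_*\lambda\langle a_q,\Delta_q\rangle}\le1+R_*^2\lambda^2|a_q|^2e_j^2 .$$
By (7), the sum $F$ over one class satisfies $\mathbb Ee^{\lambda F}\le\exp(R_*\lambda^2|a|^2e_j^2)$ in this range of $\lambda$. This Bernstein condition gives $\|F\|_m\le C|a|(e_j\sqrt m+\beta_jm)$. Sum over classes and levels, using $\sum_j\beta_j\le2/\sqrt A$. ∎

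**The test.** From here on write $M=M_n$, $A=A_n$ and $\ell=AK_n$.

**Lemma 3.** *Suppose $e_0+\dots+e_n\le\epsilon$, with $\epsilon$ small and $M_0$ large. For each level-$n$ link $b$ with midpoint $y$, there is a positive function $H_b$ of the level-$n$ variables $\tilde Z_q$ in*
$$[y-K_{n+1},y-\ell)\quad\text{and}\quad[y+\ell,y+K_{n+1})$$
*that becomes $1/H_b$ when all the variables on either one side change sign, and satisfies*
$$\|H_b\|_{1+\delta}\le CM^{-(1-3\delta)\kappa}.$$

*Proof.* Let $N=\lfloor M/A\rfloor$. For $-N\le j<N$, put $J_j=[y+j\ell,y+(j+1)\ell)$ and $V_j=Z_{J_j}$. Then
$$\mathbb EV_j\bar V_k=\int\frac{du}{2\pi}\,\frac{S(\Omega+u/\ell)}{|\hat G(\Omega)|^2}\,\frac{4\sin^2(u/2)}{u^2}\,e^{iu(j-k)} .$$
The ratio involving $S$ differs by $O(\min(1,|u|/\ell))$ from the function equal to $R$ for $u<0$ and $1$ for $u>0$. Replacing it by that function changes the integral by $O(\log\ell/\ell)$. Also
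$$|\mathbb EV_jV_k|\le\frac C\ell\int\min\big(\ell,|\omega-\Omega|^{-1}\big)\min\big(\ell,|\omega+\Omega|^{-1}\big)\,d\omega=O(\log\ell/\ell).$$

Up to covariance errors of this size, $V$ is thus a circular complex Gaussian sequence with spectral density
$$\varphi_\infty(\theta)=1+(R-1)\sum_{j<0}\frac{4\sin^2(\theta/2)}{(\theta+2\pi j)^2},\qquad0<\theta<2\pi .$$
This density lies between $1$ and $R$, is regular, and has a single jump, by the factor $R$.

Since $\ell\ge M^3$, the errors change the logarithms of the covariance determinants by $o(1)$. The eigenvalues of the real covariance matrix of $V$ also stay between two positive constants. By (3), the information between the blocks $j<0$ and $j\ge0$ is
$$2\log D_N(\varphi_\infty)-\log D_{2N}(\varphi_\infty)+o(1)=\kappa\log N+O(1).$$

Discard $V_{-1}$ and $V_0$. By the eigenvalue bounds this loses only $O(1)$ nats. Let $V$ now denote the remaining coordinates, viewed as a real vector.

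Let $(u_i,u_i')$ be the canonical pairs of its left and right parts. Their correlations $\rho_i$ are bounded away from one, and
$$\mathcal I:=-\tfrac12\sum_i\log(1-\rho_i^2)\ge(1-\delta)\kappa\log M-C .$$
Define a quadratic form, with symmetric matrix $B$, by
$$\Lambda(V)=\langle V,BV\rangle=-\sum_i\frac{\rho_i}{1-\rho_i^2}\,u_iu_i' .$$
It changes sign when either side does. For $1\le p\le2$, Gaussian integration and the inequality $1-tx\ge(1-x)^t$ on $[0,1]^2$ give
$$\mathbb Ee^{p\Lambda(V)}=\prod_i\Big(\frac{1-\rho_i^2}{1-(p-1)^2\rho_i^2}\Big)^{1/2}\le e^{-p(2-p)\mathcal I}.$$
Consequently
$$\|e^{\Lambda(V)}\|_{1+\delta}\le CM^{-(1-2\delta)\kappa}.\tag{8}$$

We next show that
$$\|B\|\le C,\qquad \operatorname{tr}|B|\le C\log M.$$
The first bound follows from the eigenvalue bounds, which also reduce the second to a trace-norm bound on the cross-covariance of the two sides. That cross-covariance is obtained, by composing with bounded operators, from the kernel $\sin\Omega(s+t)/(s+t)$ on $[\ell/2,2N\ell]^2$. This kernel is a combination of two unitary modulations of $1/(s+t)$, which is positive semidefinite and has trace $O(\log M)$.

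Now replace each $V_j$ by $A^{-1/2}\sum_{q\subset J_j}\tilde Z_q$. This gives the vector $V+\mathcal E$ of Lemma 2. Let $H_b$ be the exponential of $\Lambda(V+\mathcal E)$ clipped to $[-\kappa\log M,\kappa\log M]$. Clipping is odd, so $H_b$ has the required symmetry.

Put $\Gamma=|B|^{1/2}$, and let $m$ be the least even integer above $\log M$. For a standard Gaussian vector $g$, Gaussian concentration bounds the $L^m$ norms of $|\Gamma g|$ and $|\Gamma V|$ by $C\sqrt{\log M}$. Take $g$ independent of $\mathcal E$ and use
$$(m-1)!!\,|\Gamma\mathcal E|^m=\mathbb E_g\langle\Gamma g,\mathcal E\rangle^m .$$
Lemma 2 then gives, for large $M_0$,
$$\big\||\Gamma\mathcal E|\big\|_m\le C\big(\epsilon+\sqrt{m/A}\big)\sqrt{\log M}\le C'\epsilon\sqrt{\log M}.$$

By Markov's inequality, $|\Gamma V|$ and $|\Gamma\mathcal E|$ are at most $e^{5\kappa}$ times their $L^m$ norms outside an event $E$ of probability at most $2M^{-5\kappa}$. Off $E$,
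$$|\Lambda(V+\mathcal E)-\Lambda(V)|\le2|\Gamma V||\Gamma\mathcal E|+|\Gamma\mathcal E|^2\le C\epsilon\log M .$$
Choose $\epsilon$ so that this is at most $\delta\log M$. Then
$$H_b\le M^{-\kappa}+M^\delta e^{\Lambda(V)}+M^\kappa1_E ,$$
and (8) completes the proof. ∎

**Renormalization.** The next lemma carries certainty from one level to the next.

**Lemma 4.** *Suppose $e_0+\dots+e_n\le\epsilon$ and $z_n\le M_n^{-3}$. With $\epsilon$ as in Lemma 3 and $M_0$ large,*
$$z_{n+1}\le M_{n+1}^{-3},\qquad e_{n+1}\le CM_n^{-1/2}.$$

*Proof.* Let $J$ be a level-$(n+1)$ cell or link, and let $J^+$ be its $K_{n+1}$-neighborhood. Define
$$W_J=\sum_{b,b'\subset J^+}w_bw_{b'}+\sum_{b\subset J}w_bH_b .$$
Both sums run over level-$n$ links, the first only over pairs whose midpoints are at least $\ell$ apart. By (7) with $p=1+\delta$, fact (b) and Lemma 3,
$$\mathbb EW_J\le CM^{2-6(1-2\delta)}+CM^{1-3(1-2\delta)-(1-3\delta)\kappa}\le CM^{-3-\delta}.\tag{9}$$

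Any two replicas satisfy at least one of the following:

1. $W_J(\alpha)W_J(\alpha')\ge1$.
2. The signs $\sigma_q$ take a common value on all but at most $2A$ of the level-$n$ cells in $J$.

Indeed, if no link in $J$ is broken, the second holds. If $J^+$ has two broken links with midpoints at least $\ell$ apart, the first holds by (a).

Otherwise choose a broken link $b\subset J$, with midpoint $y$. Within $J^+$, the sign $\sigma_q$ has a constant value $\sigma_-$ to the left of $y-\ell$ and a constant value $\sigma_+$ to the right of $y+\ell$. If $\sigma_-=\sigma_+$, the second alternative holds. If not, (6) gives $H_b(\alpha)H_b(\alpha')=1$, and the first holds.

For a level-$(n+1)$ cell $Q$, let $t_Q$ indicate the near tie
$$\Big|\sum_{q\subset Q}s_q\varepsilon_q\Big|\le4A .$$
The terms of this sum are the signs $\sigma_q$ for the replicas $\alpha,\alpha^Q$. Since $M>8A$, a near tie excludes the second alternative for that pair. Cauchy–Schwarz therefore gives $\mathbb Et_Q\le\mathbb EW_Q$.

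Now let $J=Q\cup Q'$ be a level-$(n+1)$ link that is broken for $\alpha,\alpha'$. Suppose the second alternative holds, with common value $\sigma$. One of the two cells, say $Q$, has $\sigma_Q\ne\sigma$. The numbers
$$\sum_qs_q\varepsilon_q(\alpha')\quad\text{and}\quad\sigma\sum_qs_q\varepsilon_q(\alpha)$$
then have opposite signs and differ by at most $4A$. Hence $t_Q(\alpha)=t_Q(\alpha')=1$.

In either alternative, $W_J+t_Q+t_{Q'}$ satisfies the hypothesis of (c). By (9),
$$z_{n+1}\le CM^{-3-\delta}\le(3M)^{-3}.$$

It remains to bound $e_{n+1}$. If no level-$n$ link in $Q$ is broken for $\alpha,\alpha^Q$, then $\varepsilon_Qs_q=\varepsilon_q$ for all $q$, so $\Delta_Q=0$. By (a),
$$\mathbb P(\Delta_Q\ne0)\le Mz_n\le M^{-2}.$$

Put $X=M^{-1/2}\sum_q\tilde Z_q$. Then $\hat Z_Q=X(\alpha^Q)$, so $|\Delta_Q|\le|X(\alpha)|+|X(\alpha^Q)|$, and the two terms have the same law. The Gaussian $Z_Q$ has bounded variance. Lemma 2, applied with $M$ in place of $A$, controls $X-Z_Q$ and gives $\mathbb Ee^{6R_*|X|}\le C$ for large $M_0$. Cauchy–Schwarz now yields $e_{n+1}^2\le C/M$. ∎

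*Proof of Theorem 2.* Choose $M_0$ large enough for the lemmas, and so that the bounds $CM_n^{-1/2}$ in Lemma 4 sum to at most $\epsilon/2$. Keep $M_0$ fixed and let $\tau\to0$.

The path $\alpha$ is $C^1$ and $\alpha(t)$ has a bounded density. By Bulinskaya's lemma [17], it almost surely has no double zeros. On a fixed interval, $\alpha^2$ therefore determines $\alpha$ up to one sign.

Averages of the samples over bins of width $\sqrt\tau$ converge in probability to $\alpha^2$ in $L^2$ of that interval, uniformly in the offset of the sampling grid. Any even square-integrable functional of the path there is a function of $\alpha^2$, and can be approximated in mean square by bounded continuous functions of $\alpha^2$. Its minimum mean-square error given the samples thus tends to zero.

Apply this to $\chi_b$ and $\varepsilon_QZ_Q$ at level zero. Stationarity makes the convergence uniform over cells and links. We obtain $z_0\to0$. We also obtain $e_0\to0$, because Jensen's inequality gives uniform exponential moments for $\hat Z_Q$. For small $\tau$, Lemma 4 now applies inductively, and $z_n\le M_n^{-3}$ for every $n$.

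Let $\alpha'$ be a posterior sample given all the data, and let $Q_n(t)$ be the level-$n$ cell containing $t$. The even functionals $\varepsilon_Q\operatorname{sgn}\alpha(t)$, with $t$ in a level-zero cell $Q$, form a relatively compact family in $L^2$. The preceding argument therefore shows that
$$\operatorname{sgn}(\alpha(t)\alpha'(t))=\sigma_{Q_0(t)}$$
with probability $1-o(1)$, uniformly in $t$.

Next, $\sigma_{Q_{n+1}(t)}=\sigma_{Q_n(t)}$ unless a level-$n$ link in $Q_{n+1}(t)$ is broken. That has probability at most $M_nz_n$. Finally, $Q_n(0)=Q_n(T)$ for large $n$. Following these two chains of cells gives
$$\sup_T\,(1-\Psi(T))\le4\sum_nM_n^{-2}+o(1)\le5M_0^{-2}+o(1).$$
Since $M_0$ can be arbitrarily large, the theorem follows. ∎

## 3 Discussion

The emergence of certainty proposed in [2] extends to a world that fluctuates exactly as the observer expects. For a step larger than $e^{2\pi}$, the observer loses the interpretation at low sampling rates and keeps it at high ones. For a smaller step, no sampling rate and no reduction of noise is enough.

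Excess power at low frequencies plays no part here, since $R<e^{-2\pi}$ works as well as $R>e^{2\pi}$. What matters in this family is the growth of predictive information. Theorem 1 also shows that the effect needs a true discontinuity: replacing the step by a positive smooth transition, however steep, makes $\kappa(\varphi_\tau)=0$ and destroys certainty at sufficiently long times.

The lower bound applies directly to a classical form of phase retrieval. Take a discrete-time Gaussian signal with a flat band-limited spectrum, add white Gaussian noise, and observe the modulus. Distant relative signs cannot be recovered if the in-band signal-to-noise ratio is below $e^{2\pi}-1$. Theorem 2 does not cover that model, nor a strictly band-limited prior. We have also not treated $|\log R|=2\pi$, or estimated the sampling rate needed just above it.
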